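# The Price of Kirchhoff Conditions in Bayesian Optimization on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves regret lower bounds for Bayesian optimization on metric graphs with Whittle–Matérn priors. Li, Sanz-Alonso and Yang showed that upper confidence bound and Thompson sampling algorithms with smoothness parameter $\alpha$ have regret $T^{-1/2+1/(4\alpha)+o(1)}$ when the objective belongs to the reproducing kernel Hilbert space. For $\alpha>3/4$, the Kirchhoff conditions force such an objective to have zero slope at a maximizing vertex, which excludes even linear functions on a planar network. We show that this exclusion has a polynomial cost. Consider any network and any objective that falls off linearly from a maximum at a junction. With the data-dependent tuning used in their experiments, the average regret of both algorithms almost surely exceeds $T^{-3/\min(8\alpha,10)-\epsilon}$ infinitely often, for every $\epsilon>0$. For $\alpha>5/4$ the bound also holds with their theoretical tuning, so their rate does not extend to objectives that are smooth on each edge. Adding a finite-rank term to the kernel restores that rate, and with the data-dependent tuning it gives $T^{-1/2+o(1)}$ at sharp peaks.

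## 1 Introduction

This paper studies how far the guarantees for Bayesian optimization on networks in [10] can be extended. That work models a network as a compact metric graph and runs two algorithms, IGP-UCB and GP-TS, with a Whittle–Matérn prior. Its bounds assume that the objective lies in a spectral Sobolev space. For $\alpha>3/4$, this assumption includes a flux condition: the outward derivatives at each vertex sum to zero. At a maximizing vertex none of them is positive, so all of them vanish.

Simple objectives violate this condition. Take a planar network with straight edges and no dead ends, and search for its northernmost point. The objective is linear. For all but finitely many orientations of the network, it is maximized at a vertex and has negative slope along every outgoing edge.

One might expect a single violated constraint to be harmless, since the objective is a uniform limit of functions that satisfy it. We prove that it slows both algorithms by a power of $T$, even without noise and even if the maximizer is in the initial design. For the northernmost point problem with data-dependent tuning, our results give the following rates, up to factors $T^{o(1)}$.

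| Kernel | Average regret |
|---|---|
| Whittle–Matérn, $3/4<\alpha\le5/4$ | at least $T^{-3/(8\alpha)}$ infinitely often |
| Whittle–Matérn, $\alpha\ge5/4$ | at least $T^{-3/10}$ infinitely often |
| Whittle–Matérn plus a finite-rank term, $\alpha>3/4$ | at most $T^{-1/2}$ |
| Euclidean Matérn with smoothness above $1$ | at most $T^{-1/2}$ |

Thus the kernel built for the network can be polynomially worse than a Euclidean kernel.

### 1.1 Related Work

Whittle–Matérn fields on metric graphs were introduced in [5], where the effect of the vertex conditions is raised as a question for further study. Their Sobolev spaces are described in [4]. The algorithms we analyze come from [7].

Minimax lower bounds for kernel bandits [15, 12] concern the worst function in a ball of the reproducing kernel Hilbert space (RKHS). The algorithm-specific bounds of [18] for GP-UCB and of [17] for noiseless GP-TS also use objectives inside the RKHS. For objectives outside it, the closest results are [3], which proves an $\Omega(b)$ lower bound on worst-case average regret at uniform distance $b$ from the RKHS ball, and [11], which rules out simultaneous minimax optimality over two smoothness classes. Upper bounds under misspecification appear in [3, 10, 13]. Our lower bound holds for every fixed objective in an explicit class, on almost every sample path, although these objectives are at uniform distance zero from the RKHS. We know of no earlier bound of this kind.

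In regression, the bias caused by boundary conditions is classical [14], as is its removal by adding polynomials [8]. Here the design is chosen by the biased surrogate itself, and the main task is to control this feedback. We use a potential argument in the spirit of the second-order perceptron [6], the view of Thompson sampling as a frequently optimistic perturbation [2], and the information gain estimate of [16], localized near the maximizer as in [9, 18].

### 1.2 Outline and Main Contributions

- Section 2 describes the objectives, the algorithms and the kernel.
- Section 3 proves the lower bound, Theorem 3.1.
- Section 4 proves Theorem 4.1, which shows that the loss is avoided by kernels without the flux constraint.
- Section 5 states what remains open, and Appendix A proves the technical lemmas.

### 1.3 Notation

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. We write $a\preceq b$ if $a\le C_\epsilon T^\epsilon b$ for every $\epsilon>0$. In statements about a single round $t$, the factor $T^\epsilon$ is replaced by $t^\epsilon$. Constants may depend on the problem and on the sample path, but not on times, radii or test functions. The norm $\|g\|_{C^s}$ is the largest Hölder norm of $g$ over the edges.

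## 2 Bayesian Optimization with a Peak at a Junction

### 2.1 Problem Statement

Let $\Gamma$ be a connected compact metric graph with edge set $\mathcal E$. In round $t$ we query $x_t\in\Gamma$ and observe $y_t=f(x_t)+\varepsilon_t$. The noise variables are independent and $R$-sub-Gaussian, with $R=0$ allowed. Define
$$\Delta_t=\max f-f(x_t),\qquad \bar r_T=\frac1T\sum_{t\le T}\Delta_t .$$
The results of [10] are stated for the best queried point, $\min_{t\le T}\Delta_t$, and are proved by bounding the average regret $\bar r_T$. Our results concern $\bar r_T$.

Fix a vertex $v$ of degree at least two. An interior point of an edge is allowed, since it can be declared a vertex without changing the kernel. Let $d(x)$ be the shortest-path distance from $x$ to $v$, and put $d_t=d(x_t)$ and $\mathcal B_r=\{d\le r\}$. We say that $f$ has a *sharp peak* at $v$ if there are $c_1,c_2>0$ with
$$c_1d(x)\le f(v)-f(x)\le c_2d(x),\qquad x\in\Gamma. \tag{2.1}$$
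For continuous functions that are $C^1$ on each closed edge, this means that $v$ is the unique maximizer and all outward slopes at $v$ are negative. Small $C^1$ perturbations preserve this property.

Fix $r_0\le1$ smaller than half the shortest edge length. Then $\mathcal B_{r_0}$ is a star of segments $e\in E_v$. We write $(e,z)$ for the point of $e$ at distance $z$ from $v$.

### 2.2 Gaussian Processes and Bayesian Optimization

Let $k$ be a kernel with RKHS $(H,\|\cdot\|)$. We call $k$ *regular of order $\nu$* if $\inf_xk(x,x)>0$ and every $g\in H$ is continuous, with $\|g\|_{C^s}\lesssim\|g\|$ for each $s<\nu$.

As in [10], the regularization parameter is $\lambda_t=1+2/t$. We index the posterior by the round in which it is used, so $\mu_t,k_t,\sigma_t$ are the posterior mean, covariance and standard deviation given the first $t-1$ observations. Set
$$J_t(g)=\lambda_t\|g\|^2+\sum_{i<t}(y_i-g(x_i))^2,\qquad \|g\|_t^2=\lambda_t\|g\|^2+\sum_{i<t}g(x_i)^2,$$
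and let $\langle\cdot,\cdot\rangle_t$ be the inner product of $\|\cdot\|_t$. Then $\mu_t$ minimizes $J_t$. A bounded linear functional $\ell$ has posterior variance
$$\lambda_t\sup_{g\in H}\ell(g)^2/\|g\|_t^2 . \tag{2.2}$$
Testing with $g=k(x,\cdot)$ gives $\sigma_t(x)\gtrsim t^{-1/2}$.

Write $\varsigma_t=\sigma_t(x_t)$. Let $K_t$ be the Gram matrix of $x_1,\dots,x_{t-1}$. By the chain rule for determinants, the realized information gain satisfies
$$\hat\gamma_t:=\tfrac12\log\det(I+K_t/\lambda_t)\asymp\sum_{i<t}\varsigma_i^2 .$$

After an arbitrary finite initial design, $x_t$ maximizes
$$U_t=\mu_t+\beta_t\sigma_t\quad\text{(IGP-UCB)},\qquad\text{or a draw from }\ \mathcal{GP}(\mu_t,\beta_t^2k_t)\quad\text{(GP-TS)}.$$
The weights $\beta_t>0$ are nondecreasing and may depend on past data. We only require maximization to within $1/t$ for all large $t$. This covers the grids of spacing $O(t^{-4})$ used for GP-TS in [10].

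Two choices of weights appear in [10]. The *empirical tuning*, used in its experiments, is
$$\beta_t=B+R\sqrt{2(\hat\gamma_t+1+\log(2/\delta))},\qquad B>0,\quad\delta\in(0,1).$$
The *worst-case tuning*, used in its theorems, replaces $\hat\gamma_t$ by its maximum $\gamma_t$ over all designs. For IGP-UCB, [10] has $\log(1/\delta)$ in place of $\log(2/\delta)$, which affects nothing below.

We use the self-normalized inequality [1; 19, Theorem 1] with regularization $1$. Since $\log\det(I+K_t)\le2\hat\gamma_t+2$, it states that with probability at least $1-\delta$,
$$\Big|\sum_{i<t}\varepsilon_ig(x_i)\Big|\le R\sqrt{2(\hat\gamma_t+1+\log(1/\delta))}\;\|g\|_t\qquad\text{for all }t\text{ and all }g\in H. \tag{2.3}$$
Almost surely, (2.3) holds for some $\delta>0$, and $|\varepsilon_t|\preceq1$ and $|\sum_{i\le t}\varepsilon_i|\preceq\sqrt t$.

The first lemma lets us treat both algorithms together. Write $\mathrm{av}_t(g)=\frac1{t-1}\sum_{i<t}g(x_i)$, $\bar\Delta_t=\bar r_{t-1}$ with $\bar\Delta_1=0$, and $U_t^*=\max U_t$.

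**Lemma 2.1.** *Let $k$ be regular of order $\nu>1$. Almost surely, for all large $t$, the query $x_t$ maximizes a function $F_t=\mu_t+\beta_th_t$ to within $1/t$, and the following hold.*

1. *$\|h_t\|_{C^s}\preceq1$ for each $s<\nu$, and $|h_t|\preceq\sigma_t$ uniformly on $\Gamma$. If every element of $H$ satisfies the flux condition at $v$, so does $h_t$.*
2. *$|\mathrm{av}_t(h_t)|\preceq t^{-1/2}$ and $\big|\sum_{i<t}(\Delta_i-\bar\Delta_t)h_t(x_i)\big|\preceq\big(\sum_{i<t}\Delta_i^2\big)^{1/2}$.*
3. *Call round $t$ optimistic if $\max F_t\ge U_t^*-1/t$. For all large $n$, at least $n/10$ rounds in $(n,2n]$ are optimistic. For any given bounded predictable sequence $a_t\ge0$, almost surely $\sum_{t\le T}a_t\lesssim1+\sum_{t\le T,\ t\text{ optimistic}}a_t$.*

The second lemma bounds the information gained near $v$.

**Lemma 2.2.** *Let $k$ be regular of order $\nu\ge1$, and let $1/T\le r\lesssim1$. If $I$ is a set of $n$ rounds $t\le T$ with $d_t\le r$, then*
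$$\sum_{t\in I}\varsigma_t^2\preceq1+(nr^{2\nu})^{1/(2\nu+1)}.$$

### 2.3 Choice of Kernel: The Flux Condition

Let $\mathcal L=\kappa^2-d^2/dz^2$, with $\kappa>0$, act on continuous functions satisfying the flux condition
$$\sum_{e\in E_u}\partial_eg(u)=0$$
at every vertex $u$. Its eigenpairs $(\Lambda_i,\psi_i)$ satisfy $\Lambda_i\asymp i^2$ [4]. The Whittle–Matérn kernel is
$$k(x,x')=\tau^{-2}\sum_i\Lambda_i^{-2\alpha}\psi_i(x)\psi_i(x'),$$
with RKHS norm $\|g\|=\tau\|\mathcal L^\alpha g\|_{L^2}$. Constant functions belong to $H$, and $\gamma_T\preceq T^{1/(4\alpha)}$ by [10, Lemma B.1]. From now on $\alpha>3/4$, and
$$\nu=2\alpha-\tfrac12>1,\qquad p=\min(\nu,2),\qquad\text{so that}\quad4p+2=\min(8\alpha,10).$$

**Lemma 2.3.** *The Whittle–Matérn kernel has the following properties.*

1. *It is regular of order $\nu$, and every $g\in H$ satisfies the flux condition. If $\nu>2$, the second derivative of $g$ at $v$ is the same on all segments.*
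2. *For $0<r\le r_0$ there is $\phi_r\in H$ with $\phi_r\asymp\min(1,d^2/r^2)$ and $\|\phi_r\|\lesssim r^{-\nu}$.*
3. *There is $\phi\in H$ with $|\phi|\le d$ on $\Gamma$ and $\phi(e,z)=z$ for $z\le r_0/2$ on one segment $e$.*

The flux condition enters the lower bound through a Harnack inequality.

**Lemma 2.4.** *Let $2r\le r_0$. Suppose that $D\ge0$ on $\mathcal B_{2r}$, that $D$ satisfies the flux condition at $v$, and that $|D(e,z)-D(v)-z\,\partial_eD(v)|\le\eta$ on $\mathcal B_{2r}$. Then*
$$\sup_{\mathcal B_r}D\le(\deg v+1)\Big(\inf_{\mathcal B_r}D+2\eta\Big).$$

## 3 Regret Lower Bound

**Theorem 3.1.** *Let $f$ have a sharp peak at a vertex of degree at least two. Run IGP-UCB or GP-TS with the Whittle–Matérn kernel and $\alpha>3/4$. Put $\theta=\limsup_t\log\beta_t/\log t$. The following statements hold almost surely.*

*(a) If $\theta<(p-1)/(4p+1)$, then*
$$\limsup_{T\to\infty}\frac{\log\bar r_T}{\log T}\ge-\frac{3-2\theta}{\min(8\alpha,10)}.$$

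*(b) With the empirical tuning, for any $B>0$,*
$$\limsup_{T\to\infty}\frac{\log\bar r_T}{\log T}\ge-\frac3{\min(8\alpha,10)}.$$

Part (a) covers constant and polylogarithmic weights. For $\alpha\ge5/4$ it also covers the worst-case tuning, since then $\theta\le1/(8\alpha)<1/9$. For $\alpha>5/4$ we have $-3/10>-1/2+1/(4\alpha)$, so the rate of [10, Theorem 2.4] fails for the average regret of every objective with a sharp peak at a junction. For $\alpha=1$, the value used in the experiments of [10], part (b) gives $T^{-3/8}$.

Both inequalities also hold for $\mathbb E\bar r_T$ whenever $\theta$ is deterministic, and (b) does so in general. Indeed, by Markov's inequality and the Borel–Cantelli lemma along dyadic times, a polynomial bound on $\mathbb E\bar r_T$ implies the same bound almost surely, up to a factor $T^{o(1)}$.

**Remark 3.2.** The restriction on $\alpha$ is natural. If $f$ is continuous and $C^2$ on each closed edge, two integrations by parts give $\langle f,\psi_i\rangle_{L^2}=O(\Lambda_i^{-1})$. Hence $f\in H$ whenever $\alpha<3/4$, and there is no misspecification.

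**Remark 3.3.** The misspecification correction of [10, Theorem A.1] cannot certify a better rate. Suppose $\|g\|\le B$ and $\|f-g\|_\infty\le b$, with $b$ small. Averaging $g(e,z)-g(v)$ over $e\in E_v$ cancels the linear term, so $c_1z\le2b+CBz^s$ for $1<s<p$. Taking $z=4b/c_1$ gives $B\gtrsim b^{1-s}$. The bound of that theorem is at least of order $b+B/\sqrt T\gtrsim T^{-1/(2s)}$. For $s$ near $p$, this exceeds $T^{-3/(4p+2)}$.

The following heuristic explains the exponent and plays no role in the proof. The surrogate cannot have a corner maximum at $v$, so it can hold the queries near $v$ only by bending. After $T$ queries at distance $\rho$, it drops by about $T\rho^{2p+1}$ over that distance. This drop must offset an exploration bonus of order $\beta_T/\sqrt T$, which gives $\rho^{2p+1}\approx\beta_TT^{-3/2}$.

*Proof of Theorem 3.1.* Fix a sample path on which the almost sure statements of Section 2 and inequality (3.9) below hold. Put
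$$q(\theta)=1-\frac{3-2\theta}{4p+2}=\frac12+\frac{p-1+\theta}{2p+1}.$$
In case (a), the assumption on $\theta$ gives $\frac12+2\theta<q(\theta)\le1-\frac1{2p}$. In case (b), we have $\frac12<q(0)\le1-\frac1{2p}$. Suppose the conclusion fails. Then we can choose $q$ such that
$$\sum_{i\le t}d_i\lesssim t^q\ \text{ for all }t,\qquad\tfrac12<q<q(\theta),\qquad q<1-\tfrac1{2p}, \tag{3.1}$$
with $q>\frac12+2\theta$ in case (a). Write $\rho_t=t^{q-1}$, so that $\bar\Delta_t\lesssim\rho_t$. We derive a contradiction in six steps.

**Step 1: Choice of horizons.** Take $n\to\infty$ along a sequence on which $\beta_n=n^{\theta+o(1)}$. By (3.1), for a large constant $C$, all but $n/20$ rounds in $(n,2n]$ have $d_t\le C\rho_n$. Since $n\rho_n^{2\nu}\le n\rho_n^{2p}\le1$, Lemma 2.2 shows that $\sum\varsigma_t^2\preceq1$ over these rounds. By Lemma 2.1, at least $n/20$ of them are optimistic. We therefore obtain an infinite sequence of optimistic rounds $T$ such that, with $\rho=\rho_T$ and $\beta=\beta_T$,
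$$d_T\lesssim\rho,\qquad\varsigma_T\preceq T^{-1/2},\qquad\beta=T^{\theta+o(1)}. \tag{3.2}$$
From now on, $T$ runs through this sequence.

Let $m_t$ be the constant that minimizes $J_t$. Our potential is the improvement of the posterior mean over this constant,
$$W_t=J_t(m_t)-J_t(\mu_t)=\|\mu_t-m_t\|_t^2 .$$
It satisfies $W_t\le\sum_{i<t}y_i^2\preceq t$. Define
$$S=T\rho^2+\sum_{t\le T}d_t^2,\qquad Y=1+T\rho^{p+1},\qquad Z^2=Y^2+\beta^2+\hat\gamma_T+\max_{t\le T}W_t .$$
These quantities are polynomially bounded. Passing to a subsequence, we may assume that
$$S=T^{\xi+o(1)},\qquad Z=T^{\zeta+o(1)},\qquad 2q-1\le\xi\le q .$$
The inequality $q<q(\theta)$ reads $(2p+1)(1-q)>\frac32-\theta$. It implies
$$Y^2\preceq\beta\sqrt{T\rho^2}\le\beta\sqrt S. \tag{3.3}$$

For $t\le T$, Lemmas 2.1 and 2.3 show that $\mu_t-m_t$ and $F_t-m_t$ have $C^s$ norm $\preceq Z$ for every $s<\nu$. Apply Lemma 2.4 with $s$ close to $\nu$. Any nonnegative function $D$ of the form $\mathrm{const}-F_t$ or $\mathrm{const}-\mu_t$ then satisfies
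$$\sup_{\mathcal B_r}D\preceq\inf_{\mathcal B_r}D+Zr^p,\qquad r\ge1/T. \tag{3.4}$$
For $r>r_0/2$, this follows directly from the bound on the supremum norm.

**Step 2: Distant queries force a large potential.** We have $m_t=\sum_{i<t}y_i/(t-1+\lambda_t\|1\|^2)$. Consequently, for every $i$,
$$y_i-m_t=\bar\Delta_t-\Delta_i+\varepsilon_i+\eta_t,\qquad|\eta_t|\preceq t^{-1/2}. \tag{3.5}$$
The normal equations for $\mu_t$ are
$$\langle\mu_t-m_t,g\rangle_t=\sum_{i<t}(y_i-m_t)g(x_i)-\lambda_tm_t\langle1,g\rangle .$$
Combining them with (2.3), (3.5) and $|\sum_{i<t}g(x_i)|\le\sqrt t\,\|g\|_t$ gives
$$\Big|\sum_{i<t}(\Delta_i-\bar\Delta_t)g(x_i)\Big|\preceq Z\|g\|_t,\qquad t\le T,\quad g\in H. \tag{3.6}$$

Take $t=T$ and $g=\phi_r$, and put $A=\sum_{i<T}d_i\phi_r(x_i)$. The indices with $\Delta_i\le2\bar\Delta_T$ have $d_i\lesssim\rho$. Their absolute contribution to $A$, and to the sum in (3.6), is
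$$\lesssim T\rho\min(1,\rho^2/r^2)\le T\rho^{p+1}r^{-p}\le Zr^{-\nu}.$$
For the other indices, $\Delta_i-\bar\Delta_T\gtrsim d_i$. Since $\phi_r\lesssim d/r$, we also have $\|\phi_r\|_T^2\lesssim r^{-2\nu}+A/r$. Thus $A\preceq Zr^{-\nu}+Z\sqrt{A/r}$, and so
$$\sum_{i\le T}d_i\min(1,d_i^2/r^2)\preceq Zr^{-\nu}+Z^2/r,\qquad0<r\le r_0. \tag{3.7}$$

Let $N(r)=\#\{i\le T:d_i>r\}$. Then $r^2N(r)\preceq Zr^{1-\nu}+Z^2$. Summing over dyadic shells gives, for $r\le r_0$ bounded below by a power of $T$,
$$\sum_{i\le T:\,d_i>r}d_i^2\preceq Zr^{1-\nu}+Z^2. \tag{3.8}$$

Put $w=r_0Z^{-1/(\nu-1)}$. Call round $t$ *near* if $d_t\le w$, and *far* otherwise. By (3.8), $\sum_{\rm far}d_t^2\preceq Z^2$.

The quantity $r^{2\nu}N(r)$ is $\preceq1$ for $r\le w$, and $\preceq Z^2$ for all $r$. Apply Lemma 2.2 to $\mathcal B_{1/T}$ and to each dyadic shell outside it. Since $2\nu+1\ge3$, we get
$$\sum_{\rm near}\varsigma_t^2\preceq1,\qquad\hat\gamma_T\lesssim\sum_{t\le T}\varsigma_t^2\preceq Z^{2/3}.$$

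Hardy's inequality gives $\sum_{t\le T}(\Delta_t+\bar\Delta_t)^2\lesssim S$. Moreover, $\bar\Delta_t$ is at most $c_2w$ plus the running average of $\Delta_i\mathbf 1\{i\text{ far}\}$. A second application of Hardy's inequality therefore gives
$$\sum_{\rm far}(\Delta_t+\bar\Delta_t)^2\lesssim\sum_{\rm far}d_t^2\preceq Z^2 .$$
Applying Cauchy–Schwarz separately to near and far rounds, we obtain
$$\sum_{t\le T}(\Delta_t+\bar\Delta_t)\varsigma_t\preceq\sqrt S+Z^{4/3}.$$

**Step 3: The acquisition rule keeps the potential small.** Set
$$u_t=y_t-m_t,\qquad\pi_t=\mu_t(x_t)-m_t,\qquad\omega_t=(1+\varsigma_t^2/\lambda_t)^{-1}.$$
With $\lambda_t$ held fixed, adding the observation $(x_t,y_t)$ raises $\min J_t$ by exactly $\omega_t(u_t-\pi_t)^2$. It raises the minimum over constants by at most $u_t^2$. Replacing $\lambda_t$ by $\lambda_{t+1}$ changes either minimum by $O(t^{-2}\sum_{i\le t}y_i^2)\preceq1/t$. Hence
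$$W_{t+1}-W_t\le\varsigma_t^2u_t^2+\omega_t(2u_t\pi_t-\pi_t^2)+t^{-1+o(1)}.$$

The variable $\omega_t\pi_t$ is determined before $\varepsilon_t$ is drawn. The exponential supermartingale of the sub-Gaussian noise is almost surely bounded, which gives
$$\sum_{i\le t}2\varepsilon_i\omega_i\pi_i\le\tfrac12\sum_{i\le t}\omega_i\pi_i^2+O(1)\qquad\text{for all }t. \tag{3.9}$$
Insert (3.5) for $u_t$, and use (3.9) and $2\eta_t\pi_t\le2\eta_t^2+\pi_t^2/2$. The result is
$$\max_{t\le T}W_t\preceq1+\hat\gamma_T+\sum_{t<T}\big[(\bar\Delta_t-\Delta_t)\pi_t\big]_+ . \tag{3.10}$$
Finitely many initial rounds contribute $O(1)$, and we ignore them.

Let $D_t=\max F_t-F_t\ge0$ and $G_t=\mathrm{av}_t(D_t)$. Since $\langle\mu_t-m_t,1\rangle_t=0$, we have $|\mathrm{av}_t(\mu_t)-m_t|\lesssim\sqrt{W_t}/t\preceq t^{-1/2}$. Together with Lemma 2.1 and $\varsigma_t\gtrsim t^{-1/2}$, this gives $|\pi_t-G_t|\preceq\beta\varsigma_t$. Because $G_t\ge0$,
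$$\big[(\bar\Delta_t-\Delta_t)\pi_t\big]_+\preceq\bar\Delta_tG_t\mathbf 1\{\Delta_t\le\bar\Delta_t\}+\beta(\Delta_t+\bar\Delta_t)\varsigma_t . \tag{3.11}$$

To bound $G_t$, fix $\epsilon>0$ and a round with $\Delta_t\le\bar\Delta_t$, and put $r=T^\epsilon\rho_t$. For large $T$, uniformly in $t\le T$, we have $x_t\in\mathcal B_r$ and $\bar\Delta_t\le c_1r/2$. Since $D_t(x_t)\le1/t$, inequality (3.4) yields
$$\sup_{\mathcal B_r}D_t\preceq1/t+Zr^p .$$

The weights $\Delta_i-\bar\Delta_t$ sum to zero. Thus (3.6) with $g=\mu_t-m_t$, together with Lemma 2.1, gives
$$\sum_{i<t}(\Delta_i-\bar\Delta_t)D_t(x_i)\preceq X:=Z^2+\beta\sqrt S .$$
These weights are at least $c_1r/2$ outside $\mathcal B_r$ and at least $-c_1r/2$ inside it. It follows that $G_t\preceq\sup_{\mathcal B_r}D_t+X/(rt)$, and hence
$$\bar\Delta_tG_t\preceq1/t+T^{2\epsilon}Z\rho_t^{p+1}+T^{-\epsilon}X/t .$$

Now sum over $t$, using $\sum_{t\le T}\rho_t^{p+1}\preceq Y$. With (3.10), (3.11) and Step 2, we obtain
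$$Z^2\preceq Y^2+\beta^2+Z^{2/3}+\beta\sqrt S+\beta Z^{4/3}+T^{2\epsilon}ZY+T^{-\epsilon}Z^2 .$$
Absorb the last term, let $\epsilon\to0$, and use (3.3). In terms of exponents,
$$2\zeta\le\max(\theta+\xi/2,\ 3\theta).$$

In case (a), we have $4\theta<2q-1\le\xi$. Also $3q>\frac32+6\theta>16\theta$, because $\theta<1/9$.

In case (b), we have $\beta^2\lesssim1+\hat\gamma_T\preceq Z^{2/3}$, so $3\theta\le\zeta$. This forces $2\zeta\le\theta+\xi/2$, and then $10\theta\le\xi\le q$.

In both cases, therefore,
$$2\zeta\le\theta+\xi/2,\qquad2\zeta\le\tfrac34\xi<\xi,\qquad16\theta\le3q. \tag{3.12}$$

**Step 4: Optimism forces the queries to spread.** Let $D=U_T^*-\mu_T$, so that $D\ge\beta\sigma_T\ge0$. Round $T$ is optimistic, so Lemma 2.1 and (3.2) give
$$D(x_T)\le F_T(x_T)-\mu_T(x_T)+2/T\preceq\beta T^{-1/2}. \tag{3.13}$$
The function $\phi$ of Lemma 2.3 satisfies $\|\phi\|_T^2\lesssim S$. By (2.2),
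$$\sup_{\mathcal B_r}D\gtrsim\beta r/\sqrt S,\qquad r\le r_0/2. \tag{3.14}$$

Put $r_*=\sqrt{S/T}$, so that $\rho\le r_*\lesssim\sqrt\rho$. At $r=T^\epsilon r_*$, with $\epsilon$ small, (3.4), (3.13) and (3.14) give
$$T^\epsilon\beta T^{-1/2}\preceq\beta T^{-1/2}+Zr^p .$$
Letting $\epsilon\to0$, we conclude that
$$\beta T^{-1/2}\preceq Zr_*^p,\qquad\text{that is,}\qquad\theta-\tfrac12\le\zeta+\tfrac p2(\xi-1). \tag{3.15}$$
Combining this with (3.12) yields
$$\xi\ge\frac{2(p-1+\theta)}{2p+1}=2q(\theta)-1>2q-1. \tag{3.16}$$
In particular, $\sum_{i<T}d_i^2=(1-o(1))S$.

**Step 5: The case $\nu\le2$.** By (3.1) and (3.8),
$$S\preceq rT^q+Zr^{1-\nu}+Z^2 .$$
Take $r=(Z/T^q)^{1/\nu}$, which tends to zero because $\zeta<q$. Since $2\zeta<\xi$, we get $\nu\xi\le\zeta+(\nu-1)q$. Now (3.12) and (3.16), with $p=\nu$, imply
$$(\nu-1)q\ge\Big(\nu-\frac14\Big)\xi-\frac\theta2\ge(\nu-1)\frac{4\nu-1+2\theta}{4\nu+2}=(\nu-1)q(\theta).$$
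This contradicts (3.1).

**Step 6: The case $\nu>2$.** Put $a=(\nu-2)/(\nu-1)\in(0,1)$. Then $2+a<\nu$ and $w\asymp Z^{a-1}$. At $r=w$, inequality (3.7) gives $\sum_{\rm near}d_i^3\preceq Z^{1+a}$. Hence, for every $r>0$,
$$\sum_{i<T:\,d_i>r}d_i^2\preceq Z^2+Z^{1+a}/r. \tag{3.17}$$
The queries with $d_i\le r$ contribute $\lesssim rT^q$ to $S$. Optimizing over $r$ gives
$$2\xi\le q+(1+a)\zeta. \tag{3.18}$$

By Lemma 2.3, there is a number $c$, common to all segments, such that
$$D(e,z)=D(v)+z\,\partial_eD(v)+cz^2+O(Zz^{2+a}). \tag{3.19}$$
Define
$$c_0=\beta T^{-1/2}r_*^{-2}=\beta\sqrt T/S,\qquad r_1=(c_0/Z)^{1/a},\qquad r_2=S/T^q=r_*^2/\rho .$$
By (3.15), $r_1\preceq1$. By (3.16), $r_*/r_2=\rho/r_*$ is at most a fixed negative power of $T$. We claim that for every sufficiently small $\epsilon>0$,
$$\sum_{i<T:\,d_i\le T^{-\epsilon}r_1}d_i^2=o(S). \tag{3.20}$$

The queries with $d_i\le T^{-\epsilon}r_2$ contribute $\lesssim T^{-\epsilon}S$. We may thus assume $r_1\ge r_2$ and consider only $d_i\in\mathcal I:=[T^{-\epsilon}r_2,T^{-\epsilon}r_1]$.

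We first show that $D$ is bounded below by a parabola on $\mathcal I$. Apply Lemma 2.4 at $r=T^{\epsilon'}r_*$, with $\eta\lesssim(|c|+Zr^a)r^2$ from (3.19). By (3.13) and (3.14),
$$T^{\epsilon'}c_0r_*^2\preceq c_0r_*^2+(|c|+Zr^a)r^2 .$$
Here $Zr^a=c_0(r/r_1)^a$, and $r_*/r_1$ is at most a fixed negative power of $T$. Letting $\epsilon'\to0$ therefore gives $c_0\preceq|c|$.

Next apply Lemma 2.4 on a ball of radius $Cr_*$ containing $x_T$. It shows that $0\le D\preceq|c|r_*^2$ on that ball. Evaluating (3.19) at $z=0$ and $z=r_*$ gives
$$D(v)\preceq|c|r_*^2,\qquad|\partial_eD(v)|\preceq|c|r_* .$$
For $z\in\mathcal I$, both $r_*/z$ and $Zz^a/c_0$ are at most fixed negative powers of $T$. Hence $D(e,z)=cz^2(1+o(1))$ uniformly on $\mathcal I$. Since $D\ge0$, we have $c>0$, and $c_0z^2\preceq D(e,z)$ on $\mathcal I$.

By (3.6) and (3.12),
$$\sum_{i<T}(\Delta_i-\bar\Delta_T)D(x_i)\preceq Z^2\preceq\beta\sqrt S .$$
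The negative terms of this sum have $d_i\lesssim\rho$. By (3.4), (3.13) and (3.3), their total size is
$$\preceq T\rho\,(\beta T^{-1/2}+Z\rho^2)\le\beta\sqrt S+ZY\preceq\beta\sqrt S .$$
On $\mathcal I$ we have $\Delta_i-\bar\Delta_T\gtrsim d_i$, so $c_0\sum_{d_i\in\mathcal I}d_i^3\preceq\beta\sqrt S$. It follows that
$$\sum_{d_i\in\mathcal I}d_i^2\preceq\frac{T^\epsilon\beta\sqrt S}{c_0r_2}=T^\epsilon\,\frac{r_*}{r_2}\,S .$$
This proves (3.20).

Together, (3.17) and (3.20) give $S\preceq Z^2+T^\epsilon Z^{1+a}/r_1$. Since $2\zeta<\xi$ and $\epsilon$ is arbitrary, $r_1\preceq Z^{1+a}/S$. Raising this to the power $a$ and then using (3.18), we get
$$\theta+\tfrac12\le(1-a)\xi+(1+a+a^2)\zeta\le\tfrac q2+\tfrac32\zeta+\tfrac a2(3\zeta-q).$$
From (3.12) and (3.18) we have $7\zeta\le4\theta+q+a\zeta$, and in particular $6\zeta\le4\theta+q$. Therefore
$$\theta+\tfrac12\le\tfrac67\theta+\tfrac57q+\tfrac a2\big(\tfrac{24}7\zeta-q\big).$$
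The last term is nonpositive, because $\frac{24}7\zeta\le\frac47(4\theta+q)\le q$ by (3.12). Thus $q\ge\frac7{10}+\frac\theta5=q(\theta)$, which again contradicts (3.1). ∎

## 4 Bayesian Optimization without the Flux Condition

### 4.1 An Enriched Kernel

Let $n=2\lceil\alpha\rceil$. Let $P$ be the space of continuous functions on $\Gamma$ that are polynomials of degree at most $2n-1$ on each edge. For a basis $(\varphi_j)$ of $P$, define
$$k^+(x,x')=k(x,x')+\sum_j\varphi_j(x)\varphi_j(x').$$
The added term has rank at most $2n|\mathcal E|$. For $\alpha=1$, it consists of edgewise cubics. The kernel $k^+$ is regular of order $\nu$, and $\gamma_T(k^+)\le\gamma_T(k)+O(\log T)$.

Its RKHS is $H+P$. This space contains every continuous $f$ that is $C^n$ on each closed edge. To see this, subtract on each edge the Hermite polynomial that matches the derivatives of order less than $n$ at both ends. These polynomials form an element of $P$. The remainder satisfies all the vertex conditions that define the domain of $\mathcal L^{n/2}$, so it belongs to $H$.

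### 4.2 Regret Bounds

**Theorem 4.1.** *Run IGP-UCB or GP-TS with a kernel that is regular of order greater than one. Suppose that $f$ has norm at most $B$ in its RKHS. Each of the following holds with probability at least $1-\delta$.*

*(a) With the worst-case tuning, $\bar r_T\preceq(1+\gamma_T)/\sqrt T$. For $k^+$, this is $T^{-1/2+1/(4\alpha)+o(1)}$.*

*(b) With the empirical tuning, if $f$ has a sharp peak, then $\bar r_T\le T^{-1/2+o(1)}$.*

The theorem applies to $k^+$ and every continuous, edgewise smooth objective, with $B$ large enough. It also applies to a Euclidean Matérn kernel of smoothness $\nu'>1$ on a planar network with straight edges. The RKHS of that kernel on the plane is $H^{\nu'+1}(\mathbb R^2)$, so its restriction is regular of order $\nu'$ and contains all linear functions. Together with Theorem 3.1(b), this proves the table in Section 1.

*Proof.* The normal equations give
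$$\langle\mu_t-f,g\rangle_t=\sum_{i<t}\varepsilon_ig(x_i)-\lambda_t\langle f,g\rangle .$$
On the event (2.3), identity (2.2) then implies $|\mu_t-f|\le\beta_t\sigma_t$ for all $t$. Hence
$$\Delta_t\le U_t^*-\mu_t(x_t)+\beta_t\varsigma_t .$$

Let $a_t=U_t^*-\max\mu_t$. This quantity is predictable, and $0\le a_t\lesssim\beta_t$. At a maximizer $\hat x$ of $\mu_t$, we have $\beta_t\sigma_t(\hat x)\le a_t$. Comparing $F_t(x_t)$ with $F_t(\hat x)$ and using Lemma 2.1 gives $\max\mu_t-\mu_t(x_t)\preceq a_t+\beta_t\varsigma_t$. Therefore
$$\Delta_t\preceq a_t+\beta_t\varsigma_t .$$
In an optimistic round, $a_t\le U_t^*-\mu_t(x_t)\preceq\beta_t\varsigma_t$. Applying Lemma 2.1(3) to $(a_t/\beta_t)^2$ yields
$$\sum_{t\le T}\Delta_t^2\preceq\beta_T^2(1+\hat\gamma_T).$$
Part (a) follows by Cauchy–Schwarz.

For part (b), put $V=1+\sum_{t\le T}d_t^2$. The last display and (2.1) give $V\preceq(1+\hat\gamma_T)^2$. Apply Lemma 2.2 with $\nu=1$ to $\mathcal B_{1/T}$ and to the dyadic shells outside it. This gives $\hat\gamma_T\preceq V^{1/3}$. Hence $V\preceq1$, and $\bar r_T\lesssim\sqrt{V/T}\preceq T^{-1/2}$. ∎

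## 5 Conclusions

The flux condition in the regret analysis of [10] cannot be dropped. For every objective with a sharp peak at a junction, and for the tunings in Theorem 3.1, the average regret of IGP-UCB and GP-TS with a smooth Whittle–Matérn prior cannot decay at a polynomial rate faster than $T^{-3/10}$. A finite-rank modification of the kernel removes this barrier.

We do not know whether the exponent in Theorem 3.1 is attained, or whether the bound holds at all large times rather than infinitely often. The theorem does not cover arbitrarily fast growing exploration weights, estimated hyperparameters, or finite element kernels. It also gives no lower bound for the best queried point. No such bound is possible in this generality, since the initial design may contain the peak.

## Appendix A Proofs of Technical Lemmas

*Proof of Lemma 2.1.* For IGP-UCB, take $h_t=k_t(x_t,\cdot)/\varsigma_t$. Then $h_t\in H$, $\|h_t\|_t^2=\lambda_t$ and $|h_t|\le\sigma_t$, with $h_t(x_t)=\varsigma_t$. Thus $F_t\le U_t$, with equality at $x_t$. For all large $t$, the point $x_t$ maximizes $F_t$ to within $1/t$ and the round is optimistic. The remaining claims follow from regularity and the inequality
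$$\Big|\sum_{i<t}b_ig(x_i)\Big|\le\Big(\sum_{i<t}b_i^2\Big)^{1/2}\|g\|_t,\qquad g\in H,\quad b_i\in\mathbb R. \tag{A.1}$$

For GP-TS, let $F_t$ be the posterior draw, so that $h_t\sim\mathcal{GP}(0,k_t)$ given the past. By (2.2), the variance of a linear functional of $h_t$ is at most the square of its norm on $H$. Apply this to the increments of derivatives along each edge. Kolmogorov's criterion then bounds every conditional moment of $\|h_t\|_{C^s}$, for $s<\nu$, uniformly in $t$. The Borel–Cantelli lemma gives $\|h_t\|_{C^s}\preceq1$. A flux functional that vanishes on $H$ has variance zero, so it vanishes on $h_t$.

On a grid of spacing $1/t$, Gaussian tail bounds and a union bound give $|h_t|\lesssim\sqrt{\log t}\,\sigma_t$. The Lipschitz constants of $h_t$ and $\sigma_t$ are $\preceq1$, and $\sigma_t\gtrsim t^{-1/2}$. Hence $|h_t|\preceq\sigma_t$ on all of $\Gamma$, which completes part 1.

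For coefficients $b_i$ determined by the past, (2.2) and (A.1) show that $\sum_{i<t}b_ih_t(x_i)$ is conditionally Gaussian with variance at most $3\sum_ib_i^2$. Part 2 follows from Gaussian tail bounds and the Borel–Cantelli lemma.

At a maximizer of $U_t$, the draw exceeds $U_t^*$ with conditional probability $\mathbb P(\mathcal N(0,1)\ge1)>0.15$. Azuma's inequality gives the first claim of part 3. Lévy's extension of the Borel–Cantelli lemma, applied to $a_t\mathbf 1\{t\text{ optimistic}\}$, gives the second. ∎

*Proof of Lemma 2.2.* Fix a noninteger $s<\nu$ and an integer $N\ge1$. Cover $\mathcal B_r$ by $O(N)$ subintervals of edges, each of length at most $r/N$. Consider the span of the representers of derivatives of order at most $\lfloor s\rfloor$ at their endpoints. It has dimension $O(N)$. By Taylor's theorem, it lies within distance $C(r/N)^s$ of $k(x,\cdot)$ for every $x\in\mathcal B_r$.

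Projecting onto this span splits the Gram matrix $K_I$ of the rounds in $I$ into two positive semidefinite parts. One has rank $O(N)$, and the other has trace $O(n(r/N)^{2s})$. Discarding the observations outside $I$ and replacing $\lambda_t$ by $3$ can only increase posterior variances. Therefore
$$\sum_{t\in I}\varsigma_t^2\lesssim\log\det(\mathrm{Id}+K_I/3)\lesssim N\log(2T)+n(r/N)^{2s}.$$
Take $N=\lceil(nr^{2\nu})^{1/(2\nu+1)}\rceil$. Since $r/N\gtrsim T^{-2}$, letting $s\uparrow\nu$ proves the claim. ∎

*Proof of Lemma 2.3.* On each edge, $\psi_i$ is a sinusoid of frequency at most $\Lambda_i^{1/2}$, with amplitude bounded uniformly in $i$ [10, Lemma 2.3 and its proof]. Thus $\|\psi_i\|_{C^s}\lesssim\Lambda_i^{s/2}$. By Cauchy–Schwarz,
$$\sum_i|\langle g,\psi_i\rangle_{L^2}|\,\|\psi_i\|_{C^s}\lesssim\|g\|\Big(\sum_i\Lambda_i^{s-2\alpha}\Big)^{1/2},$$
and the last series converges for $s<\nu$. The expansion of $g$ therefore converges in $C^s$. Continuity and the flux condition pass to the limit. For $\nu>2$, so does the equality of second derivatives, because $\psi_i''(v)=(\kappa^2-\Lambda_i)\psi_i(v)$ on every segment. The constant eigenfunction gives $\inf_xk(x,x)>0$. This proves part 1.

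For part 2, choose a smooth nondecreasing function $\chi$ on $[0,\infty)$ with $\chi(u)=u^2$ for $u\le1/2$ and $\chi(u)=1$ for $u\ge1$. Set $\phi_r=\chi(d/r)$. Near $v$, each $\mathcal L^j\phi_r$ is an even polynomial in $d$, the same on all segments, so it satisfies the vertex conditions. Scaling gives $\|\mathcal L^j(\phi_r-1)\|_{L^2}\lesssim r^{1/2-2j}$ for every integer $j\ge0$. Hölder's inequality in the eigenbasis then gives $\|\phi_r-1\|\lesssim r^{1/2-2\alpha}=r^{-\nu}$.

For part 3, choose two distinct segments at $v$. Let $\phi$ equal $z$ on the first, $-z$ on the second, and zero elsewhere, multiplied by a smooth cutoff with values in $[0,1]$ that equals one for $z\le r_0/2$ and vanishes near $r_0$. Near $v$ we have $\mathcal L^j\phi=\kappa^{2j}\phi$, which satisfies the vertex conditions. Hence $\phi$ lies in the domain of every power of $\mathcal L$. ∎

*Proof of Lemma 2.4.* Put $A=D(v)+\eta$ and $L(e,z)=A+z\,\partial_eD(v)$. Then $0\le D\le L\le D+2\eta$ on $\mathcal B_{2r}$. Evaluating at $z=2r$ gives $r\,\partial_eD(v)\ge-A/2$ for every $e$. The slopes sum to zero, so $r\,\partial_eD(v)\le(\deg v-1)A/2$. Consequently
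$$A/2\le L\le(\deg v+1)A/2\qquad\text{on }\mathcal B_r .$$
For $x,x'\in\mathcal B_r$, it follows that $D(x')\le(\deg v+1)L(x)\le(\deg v+1)(D(x)+2\eta)$. ∎
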